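# Local linear spatial regression under near-epoch dependence: asymptotic normality by repeated bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the asymptotic normality theorem of Jenish (2012) for the local linear estimator. The dependence and moment assumptions are unchanged: the data are heterogeneous, are observed on an arbitrary finite part of an irregular lattice, and are near-epoch dependent on a mixing field, with polynomial rates. The bandwidth need only satisfy $b\to0$ and $Nb^p\to\infty$, where $N$ is the sample size and $p$ the number of regressors. Cutting the sample repeatedly in two reduces the problem to Lyapunov's theorem for independent variables. The printed statement needs two corrections, both shown to be unavoidable by examples. First, the estimator must in general be centred at its exact bias term; we give a necessary and sufficient condition for the printed $b^2$ centring to be valid. Second, the case $p=1$ requires a mild tail condition.

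*JEL classification:* C13, C14, C21

*Keywords:* Local linear estimator; Near-epoch dependence; Random fields; Central limit theorem

## 1. Introduction

The local linear estimator is asymptotically normal under many forms of dependence. Hallin et al. (2004) treat stationary mixing fields on rectangles, and Lu and Linton (2007) treat near-epoch dependent (NED) time series. Theorem 1 of Jenish (2012) covers both kinds of dependence, and admits heterogeneous arrays on irregular lattices with sample regions of any shape.

Two features make that theorem difficult. The effective sample size $Nb^p$ may diverge arbitrarily slowly, and the mixing coefficient of two sets of sites may grow with the sizes of both. Blocking at a single scale, as in Hallin et al. (2004), leads to extra restrictions linking $b$ to $N$. El Machkouri (2011) avoids such restrictions for density estimators by Lindeberg's method, which El Machkouri et al. (2017) apply to local linear regression for stationary mixing fields. That method, however, uses the mixing coefficient between one site and an infinite set, which the present assumptions do not control. The NED central limit theorem of Jenish and Prucha (2012) requires standardized summands with bounded moments of some order above two, and kernel summands do not have this property.

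We show that the characteristic function of a kernel sum is asymptotically the same as if the summands were independent. A set of sites with diameter $L$ can be cut near its middle, along a slab containing few sites. Treating the two parts as independent then costs a negative power of $L$, multiplied by the set's share of the sample. These costs form a geometric series over the scales. The cutting stops at sets of $o(b^{-p})$ sites, where a bound on pairs of summands suffices. Only neighbouring pieces of the same cube are ever compared, so neither the size nor the shape of the whole region matters.

The proof uses two classical results, Davydov's inequality and Lyapunov's theorem. It needs no coupling, no truncation of the response and no limit theorem for dependent variables. It also replaces a step of the published proof that does not appear to be valid.[^1]

As printed, the theorem is not true under its assumptions alone, even for independent data. The remainder in its bias expansion need not be negligible, and for $p=1$ distant observations can alter the variance of the slope estimator. We prove the limit law for every admissible bandwidth with an exact centring, adding a tail condition that is automatic for $p\ge2$. We then determine exactly when the printed centring may be used.

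Several ingredients are borrowed. Separating blocks by thin corridors goes back to Bernstein (1927). Comparing a characteristic function with the product of its marginals is the approach of Newman (1980). Recursive splitting appears in Ibragimov (1975), in Bulinskii (1989) and in Tsirelson (2016). The moment calculations, and the separate treatment of close and distant pairs of sites, follow Robinson (2011) and Jenish (2012). The contribution here is the bisection argument of Lemma A.3, which works for kernel sums on arbitrary regions under the original rates.

Section 2 introduces the model and the estimator. Section 3 states the results, and Section 4 gives the counterexamples. The proofs are in the Appendices.

[^1]: Appendix C.4 of Jenish (2012) reduces condition A3 of that appendix to $(Nb^p)^{-1}\sum_{i\ne j}E|\Delta_i||\Delta_j-\Delta_j^*|\to0$, where the $\Delta_i$ are the centred summands and $\Delta^*$ is an independent copy. For i.i.d. data with normal errors, each term is at least $(E|\Delta_i|)^2$, which has exact order $b^{2p}$. The expression therefore diverges at least as fast as $Nb^p$.

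## 2. Data-generating process and estimator

We observe $\xi_{in}=(Y_{in},X_{in}^\tau)^\tau\in\mathbb R\times\mathbb R^p$ at the sites $i$ of a finite set $\Gamma_n\subset\Gamma$. Distances and diameters in $\Gamma$ refer to the metric $\rho(i,j)=\max_k|i_k-j_k|$.

**Assumption 1.** $\Gamma$ is a countably infinite subset of $\mathbb R^d$, and $\rho(i,j)\ge1$ for distinct $i,j\in\Gamma$.

Dependence is described through an input field $\varepsilon=\{\varepsilon_{in},\,i\in\Gamma\}$.

**Definition 1.** Let $\mathfrak F_{in}(m)=\sigma(\varepsilon_{jn}:\rho(i,j)\le m)$. The field $\xi$ is $L_2$-NED on $\varepsilon$ with coefficients $\psi(m)\to0$ if $\|\xi_{in}-E(\xi_{in}|\mathfrak F_{in}(m))\|_2\le\psi(m)$ for all $n$ and $i\in\Gamma_n$.

**Definition 2.** The mixing coefficient $\alpha(k,l,r)$ is the supremum of $|P(E_1\cap E_2)-P(E_1)P(E_2)|$. The supremum runs over all $n$, all $A,B\subset\Gamma$ with $|A|\le k$, $|B|\le l$ and $\rho(A,B)\ge r$, and all $E_1\in\sigma(\varepsilon_{in}:i\in A)$, $E_2\in\sigma(\varepsilon_{in}:i\in B)$.[^2]

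The regression function $g(v)=E(Y_{in}|X_{in}=v)$ is common to all $i$ and $n$, and is estimated at a fixed point $x$ with kernel $K$ and bandwidth $b_n$. From now on we usually drop the subscript $n$ and write

$$N=|\Gamma_n|,\qquad b=b_n,\qquad h=b^p,\qquad w_i=(X_i-x)/b,\qquad z(u)=(1,u^\tau)^\tau .$$

The local linear estimator $\hat\beta_n=(g_n(x),\,b\,g_n'(x)^\tau)^\tau$ of $\beta_n=(g(x),\,b\,g'(x)^\tau)^\tau$ solves the normal equations for the regression of $Y_i$ on $z(w_i)$ with weights $K(w_i)$. Put $Z_i=Y_i-g(x)-g'(x)^\tau(X_i-x)$ and

$$U_n=\frac1{Nh}\sum_{i\in\Gamma_n}z(w_i)z(w_i)^\tau K(w_i),\qquad W_n=\frac1{Nh}\sum_{i\in\Gamma_n}Z_i\,z(w_i)K(w_i).$$

Whenever $U_n$ is invertible,

$$\hat\beta_n-\beta_n=U_n^{-1}W_n. \tag{1}$$

[^2]: Jenish (2012) writes $\Gamma_n$ in this definition, but applies it to neighbourhoods in $\Gamma$ in her Lemma B.2. We follow that use.

## 3. Asymptotic normality

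The next three assumptions are those of Jenish (2012). We omit her requirement that $\xi$ be a function of $\varepsilon$, which is not needed. Bounds and continuity are uniform in $n$ and in the sites.

**Assumption 2.** There are $\delta>0$, $a>\delta d/(2+\delta)$ and $\nu\ge0$ for which the following hold.

(a) $\|\xi_i\|_{2+\delta}$ is bounded.

(b) $\xi$ is $L_2$-NED on $\varepsilon$ with $\psi(m)=O(m^{-\gamma})$, where
$$\gamma>a\Big(1+\frac2\delta\Big)\Big(\frac1p+\frac12+\frac1\delta+\frac2{\delta p}+\frac da\Big).$$

(c) $\alpha(k,l,r)\le C(k+l)^\nu r^{-\mu}$ for $r\ge1$, where $\mu>d\nu+(d+a)(1+2/\delta)$.

(d) $b\to0$ and $Nh\to\infty$.

**Assumption 3.**

(a) $g$ has two continuous derivatives near $x$.

(b) The densities $f_i$ of $X_i$ are bounded and equicontinuous at $x$. Their average $\bar f_n=N^{-1}\sum_if_i$ satisfies $\bar f_n(x)\to\bar f(x)$.

(c) The functions $E(Y_i^2|X_i=v)$ are equicontinuous at $x$. With $\sigma_i^2(v)=\mathrm{Var}(Y_i|X_i=v)$, we have $N^{-1}\sum_i\sigma_i^2(x)f_i(x)\to\bar\omega(x)$.

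(d) Let $f_{ij}$ be the joint density of $X_i$ and $X_j$, $i\ne j$. For some $\theta>0$, the functions
$$E(|Z_i|^{2+\delta}\,|\,X_i=v)f_i(v),\qquad E(|Z_iZ_j|\,|\,X_i=v,X_j=v')f_{ij}(v,v'),\qquad f_{ij}(v,v')$$
are bounded for $v,v'$ within distance $\theta$ of $x$.

**Assumption 4.**

(a) $K(-u)=K(u)$, $\int K=1$, and $M_K=\int uu^\tau K(u)du$ exists and is nonsingular.

(b) The components of $z(u)K(u)$ are Lipschitz and are bounded in absolute value by $C(1+\|u\|)^{-\kappa}$, where $\kappa\ge2p$.

We take $\theta$ so small that $g''$ and the $f_i$ are bounded on the ball $\|v-x\|<\theta$. Let $q=2+\delta$ and $s=\delta/q$. Since $1+2/\delta=1/s$ and $a>ds$, Assumption 2 gives $\gamma s>(a/s)(1/p+1/2)+d$ and $(\mu-d\nu)s>d+a$. Hence

$$\gamma s>d\Big(\frac32+\frac sp\Big),\qquad(\mu-d\nu)s>d(1+s). \tag{2}$$

The proofs use the restrictions on $\gamma$ and $\mu$ only through (2).

The tail condition mentioned in the Introduction is

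$$\tau_n:=\frac1{Nh}\sum_{i\in\Gamma_n}E\big[\|w_i\|^2|K(w_i)|\,\mathbf 1\{\|X_i-x\|\ge\theta\}\big]\to0. \tag{3}$$

Assumption 4 gives $\tau_n=O(b^{\kappa-p-1})$, so (3) is automatic unless $p=1$ and $\kappa=2$. In that case it still holds if $u^3K(u)\to0$ as $|u|\to\infty$, or if the densities are uniformly bounded on $\mathbb R$.

Three lemmata describe the factors in (1). They involve

$$U=\bar f(x)\begin{pmatrix}1&0\\0&M_K\end{pmatrix},\qquad\Sigma=\bar\omega(x)\begin{pmatrix}\int K^2&0\\0&\int uu^\tau K^2\end{pmatrix},\qquad B_g(x)=\tfrac12\mathrm{tr}\{g''(x)M_K\}.$$

When $K$ is even in each coordinate, $M_K$ is diagonal and $B_g(x)$ reduces to formula (12) of Jenish (2012).

**Lemma 1.** *Under Assumptions 1–4, $(Nh)^{1/2}b\,(U_n-EU_n)\overset p\to0$. If (3) also holds, then $EU_n\to U$ and $U_n\overset p\to U$.*

**Lemma 2.** *Under Assumptions 1–4, $(Nh)^{1/2}(W_n-EW_n)\Longrightarrow N(0,\Sigma)$.*

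**Lemma 3.** *Under Assumptions 1–4, $EW_n=O(b)$. If $\kappa>p+2$, then $b^{-2}EW_n\to\bar f(x)\,(B_g(x),0^\tau)^\tau$.*

**Theorem 1.** *Let Assumptions 1–4 hold with $\bar f(x)>0$. If $p=1$, assume (3) as well. Put $\mathbf B_n=(EU_n)^{-1}EW_n$ and*

$$\sigma_0^2(x)=\frac{\bar\omega(x)}{\bar f(x)^2}\int K^2,\qquad\boldsymbol\sigma_1^2(x)=\frac{\bar\omega(x)}{\bar f(x)^2}\,M_K^{-1}\Big(\int uu^\tau K^2\Big)M_K^{-1},\qquad\Omega=\begin{pmatrix}\sigma_0^2(x)&0\\0&\boldsymbol\sigma_1^2(x)\end{pmatrix}.$$

*(a) We have $(Nh)^{1/2}(\hat\beta_n-\beta_n-\mathbf B_n)\Longrightarrow N(0,\Omega)$.*

*(b) The convergence*

$$\begin{pmatrix}(Nb^p)^{1/2}\,\{g_n(x)-g(x)-B_g(x)b^2\}\\(Nb^{p+2})^{1/2}\,\{g_n'(x)-g'(x)\}\end{pmatrix}\Longrightarrow N(0,\Omega) \tag{4}$$

*holds if and only if $(Nh)^{1/2}\{\mathbf B_n-b^2(B_g(x),0^\tau)^\tau\}\to0$. In particular, it holds if $\kappa>p+2$ and $Nb^{p+4}=O(1)$.*

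Display (4) is the conclusion printed in Jenish (2012). Under (3), Theorem 1 yields it in every case in which it is true, and part (a) gives the limit law in the remaining cases.

The inequality $\kappa>p+2$ follows from Assumption 4 when $p\ge3$. It holds for every $p$ when the kernel is Gaussian or has compact support. The condition $Nb^{p+4}=O(1)$ admits the mean-square optimal bandwidth and all smaller ones.

## 4. Counterexamples to the unqualified statement

In each example $x=0$, the observations are independent, $\varepsilon=\xi$, and $Y_i=g(X_i)+e_i$ with $e_i$ standard normal and independent of $X_i$. Assumptions 1–4 hold and $\bar f(0)>0$, yet (4) fails. We write $\Lambda(u)=(1-|u|)_+$.

**Example 1** (*large bandwidth*). Let $p=1$, $K=\Lambda$, $g(v)=v^4$, and let $X_i$ be uniform on $[-1,1]$. Then $B_g(0)=0$ and $\mathbf B_n=(b^4/15,0)^\tau$. For $b=N^{-1/10}$ we have $(Nb)^{1/2}b^4\to\infty$, so (4) fails by Theorem 1(b).

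**Example 2** (*heavy-tailed kernel*). Let $p\le2$ and $K(u)=c\,(1+\|u\|^2)^{-(p+3)/2}$, so that $\kappa=p+2\ge2p$. Let $X_i$ be uniform on $[-2,2]^p$ and $g(v)=(v_1-1)_+$. Then $B_g(0)=0$, while the first slope component of $b^{-2}EW_n$ tends to
$$c\,E\big[g(X_i)(X_i)_1\|X_i\|^{-p-3}\big]>0 .$$
By Theorem 1(b), (4) fails for $b=N^{-1/(p+4)}$.

**Example 3** (*failure of (3)*). Let $p=1$, $g=0$ and
$$K(u)=c\Big\{\Lambda(u)+\sum_{j\ge1}8^{-j}\Lambda(|u|-2^j)\Big\},$$
so that $\kappa=2$. Let $1/b$ run through powers of two. Let the law of $X_i$ be the equal mixture of the uniform laws on $[-\frac12,\frac12]$ and $[1,1+b/2]$.

The second component contributes $3c/8+o(1)$ to the lower right entry of $EU_n$, and $o(1)$ to the other entries. By independence each entry of $U_n$ has variance $O(1/(Nb))$. Thus $U_n\overset p\to U+\mathrm{diag}(0,3c/8)$. Since $EW_n=0$, Lemma 2 and (1) show that the limiting variance of the slope estimator is strictly smaller than $\boldsymbol\sigma_1^2(0)$.

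## Appendix A. Technical lemmata

Assumptions 1–4 are in force and $n$ is large. Constants $C$ do not depend on $n$, on sites or sets of sites, or on the lengths $m$ and $L$. For complex variables, $\mathrm{Cov}(V,V')=EVV'-EV\,EV'$. We write $\mathbf i=\sqrt{-1}$ and fix $t\in\mathbb R$.

We use the following two classical results.

* **Davydov's inequality** (Davydov, 1968; Hall and Heyde, 1980, Corollary A.2). If real variables $V,V'$ are measurable with respect to two σ-fields whose mixing coefficient is $\alpha$, then $|\mathrm{Cov}(V,V')|\le8\alpha^{s}\|V\|_q\|V'\|_q$. Here $s=1-2/q$. For complex variables we apply it to the real and imaginary parts.
* **Lyapunov's theorem.** If a triangular array has independent centred entries in each row, with $\sum_iE\zeta_i^2\to\sigma^2\ge0$ and $\sum_iE|\zeta_i|^q\to0$, then $\prod_iEe^{\mathbf it\zeta_i}\to e^{-\sigma^2t^2/2}$.

Open unit cubes centred at the sites are disjoint. A set of diameter at most $L$, with $L\ge1$, therefore has at most $(2L)^d$ sites.

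Suppose that $E|T_i|\le C$ and $|H(u)|\le C(1+\|u\|)^{-\lambda}$. Splitting according to whether $\|X_i-x\|<\theta$ gives, uniformly in $i$,

$$h^{-1}E\,T_iH(w_i)=\int_{\|u\|<\theta/b}E(T_i|X_i=x+bu)\,f_i(x+bu)\,H(u)\,du+O(b^{\lambda-p}). \tag{A.1}$$

Call a pair $(T,H)$ *admissible* if $T_i$ is one of $Z_i$, $1$ or $(X_i-x)_l$, and $H$ is Lipschitz with $|H(u)|\le C(1+\|u\|)^{-2p}$. For the rest of this appendix fix such a pair, and put

$$\zeta_i=(Nh)^{-1/2}\{T_iH(w_i)-ET_iH(w_i)\},\qquad S_A=\sum_{i\in A}\zeta_i,\qquad S=S_{\Gamma_n}.$$

**Lemma A.1.** *For $i\ne j$ and $m\ge1$,*

$$E|\zeta_i|\le C(h/N)^{1/2},\quad\|\zeta_i\|_2\le CN^{-1/2},\quad\|\zeta_i\|_q\le CN^{-1/2}h^{-s/2},\quad E|\zeta_i\zeta_j|\le Ch/N, \tag{A.2}$$

$$\|\zeta_i-E(\zeta_i|\mathfrak F_i(m))\|_2\le C(Nh)^{-1/2}b^{-s}m^{-\gamma s}. \tag{A.3}$$

*Proof.* For $k=1,2,q$ we have $|T_i|^k\le1+|T_i|^q$. Hence (A.1) and Assumption 3(d) give $E|T_iH(w_i)|^k\le Ch$.

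Next consider $E|T_iT_jH(w_i)H(w_j)|$. The event that both $X_i$ and $X_j$ lie within $\theta$ of $x$ contributes at most $Ch^2(\int|H|)^2$, by Assumption 3(d). Off this event $|H(w_i)H(w_j)|\le Ch^2$, and $E|T_iT_j|\le C$. So the expectation is at most $Ch^2$. Centring and rescaling give (A.2).

Let $T_i'$ and $w_i'$ be computed from $E(\xi_i|\mathfrak F_i(m))$ in place of $\xi_i$. Both $T_i$ and $w_i$ are affine in $\xi_i$, so $\|T_i-T_i'\|_2\le Cm^{-\gamma}$ and $\|w_i-w_i'\|_2\le Cm^{-\gamma}/b$. Being bounded and Lipschitz, $H$ satisfies $|H(u)-H(u')|\le C\|u-u'\|^s$. Hölder's inequality with $1/q+s/2=1/2$ yields

$$\|T_iH(w_i)-T_i'H(w_i')\|_2\le C\|T_i\|_q\|w_i-w_i'\|_2^s+C\|T_i-T_i'\|_2\le Cb^{-s}m^{-\gamma s}.$$

Conditional expectation is the best $\mathfrak F_i(m)$-measurable approximation in $L_2$, so (A.3) follows. □

By (2), the two numbers

$$\frac{ds}{1-\eta}+d\nu s-(1-\eta)\mu s,\qquad\frac{d(1/2+s/p)}{1-\eta}-(1-\eta)\gamma s \tag{A.4}$$

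are less than $-d$ at $\eta=0$. Fix $\eta\in(0,1)$ so small that both are at most $-d-\eta$, and set

$$\ell=h^{-(1-\eta)/d},\qquad\text{so that}\qquad\ell\to\infty,\quad\ell^dh=h^\eta\to0 .$$

**Lemma A.2.** *(a) Let $L\ge\ell$, and let $A,B\subset\Gamma_n$ satisfy $\mathrm{diam}(A\cup B)\le L$ and $\rho(A,B)\ge L^{1-\eta}$. For $F(y)=y$ and for $F(y)=e^{\mathbf ity}-1$,*

$$|\mathrm{Cov}(F(S_A),F(S_B))|\le C|A||B|N^{-1}L^{-d-\eta}.$$

*(b) We have $ES^2=\sum_iE\zeta_i^2+o(1)$, and $ES_A^2\le C|A|/N$ for every $A\subset\Gamma_n$.*

*Proof.* (a) Let $m=L^{1-\eta}/3$ and $\tilde S_A=\sum_{i\in A}E(\zeta_i|\mathfrak F_i(m))$, and define $\tilde S_B$ likewise. The function $F$ is Lipschitz and $F(0)=0$. By the Cauchy–Schwarz inequality, (A.2) and (A.3), replacing $S_A,S_B$ by $\tilde S_A,\tilde S_B$ changes the covariance by at most

$$C\|S_A-\tilde S_A\|_2\|S_B\|_2+C\|\tilde S_A\|_2\|S_B-\tilde S_B\|_2\le C|A||B|N^{-1}h^{-1/2-s/p}m^{-\gamma s}.$$

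The $m$-neighbourhoods of $A$ and $B$ are at least $m$ apart, and each has at most $CL^d$ sites. Davydov's inequality and (A.2) give

$$|\mathrm{Cov}(F(\tilde S_A),F(\tilde S_B))|\le C(L^{d\nu}m^{-\mu})^s\|\tilde S_A\|_q\|\tilde S_B\|_q\le C|A||B|N^{-1}h^{-s}L^{d\nu s}m^{-\mu s}.$$

Finally, $L\ge\ell$ means $h^{-1}\le L^{d/(1-\eta)}$. After this substitution, the powers of $L$ in the two bounds are the numbers in (A.4).

(b) Fix $i$. For the at most $C\ell^d$ sites $j\ne i$ with $\rho(i,j)\le\ell$, use (A.2). For the others, use part (a) with singletons and $L=\rho(i,j)$, and sum over the shells $2^k\ell<\rho(i,j)\le2^{k+1}\ell$. This gives

$$\sum_{j\ne i}|E\zeta_i\zeta_j|\le\frac CN\Big(\ell^dh+\sum_{k\ge0}(2^k\ell)^{-\eta}\Big)=o(1/N)$$

uniformly in $i$. Both claims follow, since $E\zeta_i^2\le C/N$. □

The next lemma is the main step.

**Lemma A.3.** $\ \big|Ee^{\mathbf itS}-\prod_{i\in\Gamma_n}Ee^{\mathbf it\zeta_i}\big|\le C(h^\eta+\ell^{-\eta/2})\to0.$

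*Proof.* For $A\subset\Gamma_n$ put

$$D(A)=\Big|Ee^{\mathbf itS_A}-\prod_{i\in A}Ee^{\mathbf it\zeta_i}\Big| .$$

Characteristic functions have modulus at most one. Hence, for any partition $A=A'\cup A''$,

$$D(A)\le D(A')+D(A'')+\big|\mathrm{Cov}(e^{\mathbf itS_{A'}},e^{\mathbf itS_{A''}})\big|. \tag{A.5}$$

We call the last term the cost of the partition. Let $\Phi(L)$ be the least constant such that $D(A)\le\Phi(L)|A|/N$ for all $A\subset\Gamma_n$ of diameter at most $L$.

*Step 1. Small sets.* Let $\mathrm{diam}\,A\le\ell$. By $|e^{\mathbf iy}-1|\le|y|$ and (A.2), splitting off a single site $i$ costs at most

$$t^2\sum_{j\in A\setminus\{i\}}\big(E|\zeta_i\zeta_j|+E|\zeta_i|\,E|\zeta_j|\big)\le C\ell^dh/N .$$

Removing the sites one at a time gives $\Phi(\ell)\le Ch^\eta$.

*Step 2. One cut.* Let $A$ lie in a cube of side $L\ge\ell$, and fix a coordinate $k$. The middle third of the cube's $k$th edge contains at least $L^\eta/4$ disjoint intervals of the form $[y,y+L^{1-\eta})$. For one of them, the slab

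$$R=\{i\in A:y\le i_k<y+L^{1-\eta}\}$$

has at most $4L^{-\eta}|A|$ sites. Cut $A$ into $A'=\{i\in A:i_k<y\}$ and $A''=A\setminus A'$. Each part has width at most $2L/3$ in coordinate $k$.

Let $B=A''\setminus R$. Then $\rho(A',B)\ge L^{1-\eta}$ and $|e^{\mathbf itS_{A''}}-e^{\mathbf itS_B}|\le|tS_R|$. By the Cauchy–Schwarz inequality and both parts of Lemma A.2, the cost of this cut is at most

$$\big|\mathrm{Cov}(e^{\mathbf itS_{A'}},e^{\mathbf itS_B})\big|+t^2\|S_{A'}\|_2\|S_R\|_2\le C\frac{|A|^2}{N}L^{-d-\eta}+C\frac{(|A||R|)^{1/2}}N\le CL^{-\eta/2}\frac{|A|}N .$$

The last step uses $|A|\le(2L)^d$.

*Step 3. Summing over scales.* Let $\mathrm{diam}\,A\le L$ with $L\ge\ell$, and enclose $A$ in a cube of side $L$. Keeping this cube, cut $A$ along coordinate 1, then cut each piece along coordinate 2, and so on up to coordinate $d$. In each round the pieces partition $A$, so the round costs at most $CL^{-\eta/2}|A|/N$. The final pieces have diameter at most $2L/3$. By (A.5),

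$$\Phi(L)\le\Phi(2L/3)+CL^{-\eta/2}.$$

Apply this with $L=(3/2)^j\ell$ for $j=1,2,\dots$, until $L$ exceeds the diameter of $\Gamma_n$. We obtain

$$D(\Gamma_n)\le\Phi(\ell)+C\sum_{j\ge1}\{(3/2)^j\ell\}^{-\eta/2}\le C(h^\eta+\ell^{-\eta/2}).\qquad\square$$

## Appendix B. Proofs for Section 3

Components of $z(u)$ are numbered $0,\dots,p$. We write $r(v)=g(v)-g(x)-g'(x)^\tau(v-x)$, which equals $E(Z_i|X_i=v)$.

### B.1. Proof of Lemma 1

Let $H=z_kK$. If $l=0$, the $(k,l)$ entry of $(Nh)^{1/2}b(U_n-EU_n)$ is $bS$ for the pair $(1,H)$, and $ES^2\le C$. If $l\ge1$, it is $S$ for the pair $((X_i-x)_l,H)$. For that pair, (A.1) and dominated convergence give

$$\sum_iE\zeta_i^2\le C\int_{\|u\|<\theta/b}\|bu\|^2H(u)^2du+o(1)\to0,$$

so $ES^2\to0$ by Lemma A.2(b). This proves the first claim.

Now assume (3), and let $J=z_kz_lK$, which is integrable. By dominated convergence and the symmetry of $K$,

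$$E(U_n)_{kl}=\int_{\|u\|<\theta/b}\bar f_n(x+bu)J(u)\,du+O(\tau_n)\to\bar f(x)\int J=U_{kl}.$$

For $M\ge1$, the function $J_M(u)=J(u)\min\{1,(M+1-\|u\|)_+\}$ is Lipschitz with compact support, so $(1,J_M)$ is admissible. Apply Lemma A.2(b) to $J_M$, and bound the contribution of $J-J_M$ in $L_1$. This gives

$$E|(U_n-EU_n)_{kl}|\le C_M(Nh)^{-1/2}+C\int_{\|u\|>M}|J|+2\tau_n,$$

where only $C_M$ depends on $M$. Let $n\to\infty$ and then $M\to\infty$. □

### B.2. Proof of Lemma 2

Fix $c\in\mathbb R^{p+1}$ and let $H=c^\tau zK$. For the admissible pair $(Z,H)$ we have $S=(Nh)^{1/2}c^\tau(W_n-EW_n)$.

We first compute the limit of $\sum_iE\zeta_i^2$. The functions $Q_i(v)=E(Z_i^2|X_i=v)=\sigma_i^2(v)+r(v)^2$ are equicontinuous at $x$, and $Q_i(x)=\sigma_i^2(x)$. By Jensen's inequality and Assumption 3(d), $Q_i^{q/2}f_i\le C$ within distance $\theta$ of $x$.

For such $v$, put $Q=\min\{Q_i(v),Q_i(x)\}$ and $\Delta=|f_i(v)-f_i(x)|$. Then $Q^{q/2}\Delta\le C$, so $Q\Delta=(Q^{q/2}\Delta)^{2/q}\Delta^s\le C\Delta^s$. Therefore

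$$|Q_i(v)f_i(v)-Q_i(x)f_i(x)|\le C|Q_i(v)-Q_i(x)|+C\Delta^s .$$

The products $Q_if_i$ are thus equicontinuous at $x$, and they are bounded on the ball. Also $(EZ_iH(w_i))^2=O(h^2)$. By (A.1), Assumption 3(c) and dominated convergence,

$$\sum_iE\zeta_i^2=\int_{\|u\|<\theta/b}\frac1N\sum_i(Q_if_i)(x+bu)\,H(u)^2du+o(1)\to\bar\omega(x)\int H^2=c^\tau\Sigma c .$$

By (A.2), $\sum_iE|\zeta_i|^q\le C(Nh)^{-\delta/2}\to0$. Lyapunov's theorem, applied to independent copies of the $\zeta_i$, gives $\prod_iEe^{\mathbf it\zeta_i}\to\exp(-t^2c^\tau\Sigma c/2)$. By Lemma A.3, $Ee^{\mathbf itS}$ has the same limit. Since $c$ and $t$ are arbitrary, the lemma follows. □

### B.3. Proof of Lemma 3

By (A.1),

$$EW_n=\int_{\|u\|<\theta/b}r(x+bu)\,\bar f_n(x+bu)\,z(u)K(u)\,du+O(b^{\kappa-p}).$$

On the domain of integration, $|r(x+bu)|\le Cb^2\|u\|^2$ and $b\|z(u)\|\le C$. Since $\|u\|^2|K(u)|$ is integrable and $\kappa-p\ge1$, we get $EW_n=O(b)$.

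If $\kappa>p+2$, the remainder is $o(b^2)$ and $\|u\|^2\|z(u)K(u)\|$ is integrable. Taylor's formula and dominated convergence then give

$$b^{-2}EW_n\to\tfrac12\bar f(x)\int u^\tau g''(x)u\;z(u)K(u)\,du .$$

The first component of the limit is $\bar f(x)B_g(x)$. The others vanish because $K$ is even. □

### B.4. Proof of Theorem 1

Condition (3) holds for every $p$ under the hypotheses, and $U$ is invertible. By Lemmata 1 and 3, $\mathbf B_n$ is well defined for large $n$ and is $O(b)$. With probability tending to one $U_n$ is invertible, and (1) gives

$$\hat\beta_n-\beta_n-\mathbf B_n=U_n^{-1}\big\{(W_n-EW_n)-(U_n-EU_n)\mathbf B_n\big\}.$$

Multiply by $(Nh)^{1/2}$. The second term in braces then tends to zero in probability by Lemma 1, and the first converges in law to $N(0,\Sigma)$ by Lemma 2. Since $U_n\overset p\to U$ and $U^{-1}\Sigma U^{-1}=\Omega$, part (a) follows from Slutsky's theorem.

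The vector in (4) differs from the vector in (a) by the nonrandom shift $(Nh)^{1/2}\{\mathbf B_n-b^2(B_g(x),0^\tau)^\tau\}$. The two vectors have the same limit law exactly when this shift tends to zero. If $\kappa>p+2$, Lemmata 1 and 3 show that the shift is $o((Nb^{p+4})^{1/2})$. This proves part (b). □
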